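# LIME Meets Attention: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopardo, Precioso and Garreau (2024) express the LIME coefficients of a single-layer attention classifier through its attention weights and values. In this paper, we replace their analysis by two elementary steps: subtracting two weighted averages, and exchanging two words. This proves their theorem as printed, with a smaller and optimal remainder. The printed remainder diverges, however, and we show that the statement becomes false with the vanishing remainder that was presumably intended. The same two steps give the correct leading term, with at least the intended accuracy. The corrected theorem has explicit constants, allows repeated words, and holds for every bandwidth.

## 1. Introduction

An attention layer assigns a weight to each token of its input. Whether these weights explain the prediction has long been disputed (Jain & Wallace, 2019; Wiegreffe & Pinter, 2019). Lopardo, Precioso and Garreau (2024), hereafter LPG, approach the question by computing post-hoc explanations of a single-layer, multi-head classifier. Their main result, Theorem 5.1, concerns LIME (Ribeiro et al., 2016).

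Their proof approximates the expected contribution of every position to the output. It needs a bivariate Taylor expansion for the expectation of a ratio, a conditional variance formula for sampling without replacement, a Riemann sum, and the expansion of an integral.

In this paper, we avoid all four by never estimating the expected output. **Removing a given word changes the output by almost the same amount, whichever other words are missing.** Since LIME treats all words symmetrically, it has to recover this amount.

The argument also shows that the published formula needs a correction. We therefore prove three things: the statement as printed, the impossibility of its intended accuracy, and a corrected formula reaching that accuracy.

**Summary of the paper.** Section 2 fixes the model, and Section 3 recovers the gradient formula of LPG. Section 4 contains the results on LIME: the published formula (Theorem 4.1) and the corrected one (Theorem 4.2). Their scope is discussed in Sections 5 and 6. The proofs, which rely on no earlier result about LIME or attention, are in the Appendix.

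### 1.1 Related work

**Theory of LIME.** Mardaoui & Garreau (2021) identify the large-sample limit of LIME for text by inverting its Gram matrix. They also give the large-bandwidth approximation from which LPG start. Lin et al. (2023) bound the sensitivity of removal-based explanations to perturbations. We know of no other proof of the theorem of LPG, and of no earlier correction.

**Least squares and marginal contributions.** Linking least squares coefficients to marginal contributions is a classical idea in cooperative game theory (Charnes et al., 1988; Hammer & Holzman, 1992; Ruiz et al., 1998). Covert et al. (2021) discuss it in connection with LIME. The pairing of subsets in Appendix D is a standard device of that literature. We use it to obtain an inequality without solving the regression.

**Removing tokens from an attention head.** Deleting a token changes the output of a head by a multiple of the difference between the token's value and that output. This identity is used for cache eviction (Goel et al., 2025; Zhang et al., 2026), and Leemann et al. (2024, Appendix B.7) give a differential version. Our Eq. (8) is the variant in which tokens are replaced. Our contribution is to combine it with the pairing argument.

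## 2. Attention-based classifier

We use the model of LPG, writing $N$ for their maximal length $T_{\max}$. The document $\xi=(\xi_1,\dots,\xi_T)$ has distinct words $[d]=\{1,\dots,d\}$, with $2\le d\le T\le N$.

**Token embedding.** Position $t\le T$ is embedded as $e_t=(W_e)_{:,\xi_t}+W_p(t)$, where $W_p$ is the positional embedding. For $T<t\le N$, we have $e_t=h+W_p(t)$. The padding vector $h$ also embeds the replacement token `[UNK]`.

**Attention.** Each head has matrices $W_k,W_v$, a row vector $W_\ell$, and a fixed query $q$, that of the `[CLS]` token. It computes

$$
g_t=\exp\Big(\frac{q^\top W_ke_t}{\sqrt{d_{\rm att}}}\Big),\qquad v_t=W_ve_t,\qquad \alpha_t=\frac{g_t}{\sum_{u=1}^N g_u},\qquad \tilde v=\sum_{t=1}^N\alpha_tv_t .
$$

We write $g_{h,t},v_{h,t},\alpha_{h,t}$ for the same quantities when every position $t$ is embedded as $h+W_p(t)$.

**Output of the model.** With superscripts indexing the $K$ heads, the prediction is $f=\frac1K\sum_{i=1}^KW_\ell^{(i)}\tilde v^{(i)}$.

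## 3. Gradient-based explanations

We first recover Theorem 4.1 of LPG. Its proof (Appendix A) is the infinitesimal form of our computation for LIME.

**Theorem 3.1 (Gradient formula).** *For every $t\in[T]$,*

$$
\nabla_{e_t}f=\frac1K\sum_{i=1}^K\alpha_t^{(i)}\left[(W_v^{(i)})^\top(W_\ell^{(i)})^\top+\frac{W_\ell^{(i)}(v_t^{(i)}-\tilde v^{(i)})}{\sqrt{d_{\rm att}}}\,(W_k^{(i)})^\top q^{(i)}\right].
$$

The value in the second term is centered at $\tilde v$. The same centering will appear for LIME.

## 4. Perturbation-based explanations: LIME

### 4.1 Reminder on LIME

**Sampling.** LIME draws $s$ uniformly in $[d]$, then a uniform subset $S\subseteq[d]$ of size $s$. All occurrences of the words of $S$ are replaced by `[UNK]`. We call $F(S)$ the resulting prediction, and set $Z_j=\mathbf 1_{j\notin S}$.

**Weights.** The sample receives a weight $\pi(|S|)>0$. For bandwidth $\nu$, the default is $\pi(s)=\exp\big(-(1-\sqrt{1-s/d})^2/(2\nu^2)\big)$, and infinite bandwidth corresponds to $\pi\equiv1$. We allow any positive function $\pi$.

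**Surrogate model.** LIME runs a weighted ridge regression of $F(S)$ on $Z$. With a fixed penalty and a growing number of samples, the law of large numbers shows that the coefficients converge almost surely to

$$
\beta^\star=\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\ \mathbb E\Big[\pi(|S|)\Big(F(S)-\beta_0-\sum_{k=1}^d\beta_kZ_k\Big)^2\Big]. \tag{1}
$$

The Gram matrix is invertible, because $Z$ takes the value $0$ and each standard basis vector with positive probability. LPG work instead with their Eq. (17),

$$
\beta_j^\infty=3\,\mathbb E[F(S)\mid j\notin S]-\frac3d\sum_{k=1}^d\mathbb E[F(S)\mid k\notin S]. \tag{2}
$$

Eq. (2) is only an approximation of Eq. (1), so we treat both.

### 4.2 Limit explanations for the model

We use two assumptions, each for all heads and all positions:

- **(H1)** $|W_\ell v_t|\le B$ and $|W_\ell v_{h,t}|\le B$.
- **(H2)** $g_t$ and $g_{h,t}$ lie in $[c,C]$, with $c>0$. We set $\kappa=C/c$.

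Theorem 5.1 of LPG assumes $d=T=N^\varepsilon$ with $\varepsilon\in(0,1)$, bounded values, and $c\le\min(g_t,g_{h,t})\le C$. Since the last layer is fixed, bounded values give (H1). Their proof uses (H2), to make the softmax denominator of order $N$. Their conclusion reads

$$
\beta_j^\infty=L_j+O\big(N^{(2-\varepsilon)\vee3/2}\big),\qquad
L_j=\frac3{2K}\sum_{i=1}^K\sum_{t:\,\xi_t=j}W_\ell^{(i)}\big(\alpha_t^{(i)}v_t^{(i)}-\alpha_{h,t}^{(i)}v_{h,t}^{(i)}\big). \tag{3}
$$

The exponent in Eq. (3) is positive. The errors tracked in their proof are $N^{\varepsilon-2}$ and $N^{-3/2}$, so the intended remainder is presumably $O(N^{(\varepsilon-2)\vee(-3/2)})$. The next result settles both readings.

**Theorem 4.1 (The published formula).** *Let $d=T=N^\varepsilon$ with $\varepsilon\in(0,1)$. Let $\beta$ be either $\beta^\infty$ or $\beta^\star$, and let $j\in[d]$.*

*(a) Under (H1), $|\beta_j-L_j|\le9B$. In particular, Eq. (3) holds as printed, under the printed assumptions.*

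*(b) Under (H1) and (H2), $|\beta_j-L_j|\le15B\kappa/N$.*

*(c) The order $1$ in (a) is attained under the printed assumptions, and the order $1/N$ in (b) is attained under (H1) and (H2). Thus Eq. (3) is false with any remainder that is $o(1/N)$.*

A better remainder therefore requires a different leading term. Define

$$
\phi_j=\frac1K\sum_{i=1}^K\sum_{t:\,\xi_t=j}W_\ell^{(i)}\Big(\alpha_t^{(i)}\big(v_t^{(i)}-\tilde v^{(i)}\big)-\alpha_{h,t}^{(i)}\big(v_{h,t}^{(i)}-\tilde v^{(i)}\big)\Big), \tag{4}
$$

and let $\bar\phi=\frac1d\sum_k\phi_k$.

**Theorem 4.2 (LIME meets attention, corrected).** *Assume (H1) and (H2), and suppose that each word occurs at most $m$ times. Then, for every $j\in[d]$ and every positive $\pi$,*

$$
\Big|\beta_j^\infty-\frac{d+1}{d-1}(\phi_j-\bar\phi)\Big|\le\frac{36B\kappa^2mT}{N^2}, \tag{5}
$$

$$
|\beta_j^\star-\phi_j|\le\frac{36B\kappa^2mT}{N^2}. \tag{6}
$$

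*When $d=T=N^\varepsilon$, both errors are $O(N^{\varepsilon-2})$.*

Both theorems are proved in Appendix B. Four remarks are in order.

(i) The rate $N^{\varepsilon-2}$ **equals the intended one** for $\varepsilon\ge1/2$, and is better for $\varepsilon<1/2$. It cannot be improved in Eq. (5) (Example E.3).

(ii) Eq. (4) differs from $L_j$ in two ways: **the values are centered, and the factor $3/2$ disappears**. Each change is necessary (Examples E.1 and E.2).

(iii) LPG conjecture that moderately repeated words can be allowed. For the corrected formula, **repetitions cost only the factor $m$**.

(iv) Their main qualitative conclusion stands. Unlike raw attention weights, LIME accounts for the last layer and for the embedding of `[UNK]`.

## 5. Limitation

Like the result of LPG, Theorem 4.2 concerns a single layer with a fixed query, and is informative when $T\ll N$. In this regime, (H2) forces most of the attention onto the padding, which is why the model is nearly additive. We make no claim for masked padding or sharply concentrated attention. We ran no experiments, and our counterexamples address the mathematical statement, not the numerical agreement that LPG report for a trained model.

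## 6. Conclusion and future work

For this classifier, LIME returns the effect of removing one word, up to an explicit error. That effect is a difference of attention-weighted, centered values. The part of the proof that concerns LIME (Proposition B.2) applies to any model. To treat deeper networks, it would therefore suffice to control how the effect of one removal depends on the others.

---

# Appendix

**Organization of the Appendix.** Appendix A treats the gradient. Appendix B reduces the results on LIME to two propositions, proved in Appendices C and D. Appendix E contains the counterexamples, and is not needed for any upper bound.

## A. Proof of Theorem 3.1

Fix a head, and set $w_u=W_\ell v_u$ and $y=W_\ell\tilde v$. Differentiating the identity $\sum_ug_u(w_u-y)=0$ with respect to $e_t$ gives

$$
\Big(\sum_ug_u\Big)\nabla_{e_t}y=g_tW_v^\top W_\ell^\top+(w_t-y)\,g_t\frac{W_k^\top q}{\sqrt{d_{\rm att}}}.
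$$

Divide by $\sum_ug_u$ and average over the heads. ∎

## B. Proof of Theorems 4.1 and 4.2

**Preliminaries.** Let $m_j$ be the number of occurrences of word $j$. For a function $u$ on the subsets of $[d]$ and for $j\notin S$, set

$$
\Delta_ju(S)=u(S)-u(S\cup\{j\}).
$$

**Reduction to two propositions.** The first concerns only the model, and the second only LIME.

**Proposition B.1 (Removing one word).** *Under (H1) and (H2), for all $S\subseteq[d]$ and $j\notin S$,*

$$
|\Delta_jF(S)|\le\frac{4B\kappa m_j}{N}\qquad\text{and}\qquad|\Delta_jF(S)-\phi_j|\le\frac{12B\kappa^2m_jT}{N^2}.
$$

**Proposition B.2 (Almost additive models).** *Let $F$ be any real function on the subsets of $[d]$, and let $a\in\mathbb R^d$ have mean $\bar a$. Suppose that $|\Delta_jF(S)-a_j|\le\delta$ for all $S$ and all $j\notin S$. Then, for every $j\in[d]$,*

$$
\Big|\beta_j^\infty-\frac{d+1}{d-1}(a_j-\bar a)\Big|\le3\delta\qquad\text{and}\qquad|\beta_j^\star-a_j|\le3\delta .
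$$

**Conclusion.** Theorem 4.2 follows by taking $a=\phi$ and $\delta=12B\kappa^2mT/N^2$.

For Theorem 4.1(a), (H1) gives $|F|\le B$ and $|L_j|\le3B$. Taking $a=0$ and $\delta=2B$ gives $|\beta_j|\le6B$.

For Theorem 4.1(b), all attention weights are at most $\kappa/N$ and $m_j=1$, so $|L_j|\le3B\kappa/N$. Taking $a=0$ and $\delta=4B\kappa/N$ gives $|\beta_j|\le12B\kappa/N$.

Theorem 4.1(c) is Example E.1. ∎

## C. Proof of Proposition B.1

Both bounds are preserved by averaging, so we consider one head. Put $w_t=W_\ell v_t$ and $w_{h,t}=W_\ell v_{h,t}$. Let $g_t^S$ and $w_t^S$ be the weight and scalar value at position $t$ once the words of $S$ are replaced, and let $G(S)=\sum_tg_t^S$. Then $G(S)\ge cN$, and any two values of $G$ differ by at most $CT$. Since $\alpha_t=g_t/G(\emptyset)$ and $\alpha_{h,t}=g_{h,t}/G([d])$, we get

$$
\Big|\frac{g_t}{G(S)}-\alpha_t\Big|\le\frac{\kappa^2T}{N^2},\qquad\Big|\frac{g_{h,t}}{G(S)}-\alpha_{h,t}\Big|\le\frac{\kappa^2T}{N^2}. \tag{7}
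$$

Set $S'=S\cup\{j\}$ and $y=F(S')$. As $F$ is a weighted average,

$$
\sum_tg_t^S(w_t^S-y)=G(S)\,\Delta_jF(S),\qquad\sum_tg_t^{S'}(w_t^{S'}-y)=0 .
$$

The two sums differ only at the occurrences of $j$. Subtracting them gives

$$
\Delta_jF(S)=\sum_{t:\,\xi_t=j}\left[\frac{g_t}{G(S)}(w_t-y)-\frac{g_{h,t}}{G(S)}(w_{h,t}-y)\right]. \tag{8}
$$

Each of these $2m_j$ products is at most $2B\kappa/N$ in absolute value, which proves the first bound. Applying that bound to the words of $S'$ one at a time yields $|y-F(\emptyset)|\le4B\kappa T/N$.

The right-hand side of Eq. (8) becomes $\phi_j$ after two substitutions:

1. Replace the ratios by $\alpha_t$ and $\alpha_{h,t}$. By Eq. (7), each product moves by at most $2B\kappa^2T/N^2$.
2. Replace $y$ by $F(\emptyset)=W_\ell\tilde v$. Each product moves by at most $(\kappa/N)\cdot4B\kappa T/N$.

The total change is at most $2m_j\cdot6B\kappa^2T/N^2$. ∎

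## D. Proof of Proposition B.2

**Exchanging two words.** Let $S$ have any law invariant under permutations of $[d]$. Fix $j\ne k$, and set $p=\mathbb P(j\notin S,\,k\in S)$. For $R\subseteq[d]\setminus\{j,k\}$, the sets $R\cup\{k\}$ and $R\cup\{j\}$ are equally likely. Pairing them gives, for any function $u$,

$$
\mathbb E[u(S)(Z_j-Z_k)]=\sum_R\mathbb P(S=R\cup\{k\})\,\big(\Delta_ju(R)-\Delta_ku(R)\big).
$$

The probabilities in this sum add up to $p$. Hence, if each $\Delta_lu$ stays within $\delta$ of a number $b_l$,

$$
\big|\mathbb E[u(S)(Z_j-Z_k)]-p\,(b_j-b_k)\big|\le2p\delta. \tag{9}
$$

**The bound for $\beta^\infty$.** Under LIME's sampling,

$$
\mathbb EZ_j=\frac1d\sum_{s=1}^d\frac{d-s}d=\frac{d-1}{2d},\qquad p=\frac1d\sum_{s=1}^d\frac{s(d-s)}{d(d-1)}=\frac{d+1}{6d}.
$$

Eq. (2) can thus be written

$$
\beta_j^\infty=\frac{d+1}{d-1}\cdot\frac1d\sum_{k\ne j}\frac{\mathbb E[F(S)(Z_j-Z_k)]}{p}. \tag{10}
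$$

By Eq. (9), each of the $d-1$ summands is within $2\delta$ of $a_j-a_k$. So $\beta_j^\infty$ is within $2\delta(d+1)/d\le3\delta$ of $\frac{d+1}{d-1}(a_j-\bar a)$. This completes the argument for the coefficients studied by LPG.

**The bound for $\beta^\star$.** Reweight the law of $S$ proportionally to $\pi(|S|)$. It remains permutation invariant, with $p>0$. Under this law, the residual

$$
r(S)=F(S)-\beta_0^\star-\sum_k\beta_k^\star Z_k
$$

is orthogonal to the constants and to every $Z_k$. In particular, it is uncorrelated with $|S|=d-\sum_kZ_k$.

Each $\Delta_kr$ stays within $\delta$ of $b_k=a_k-\beta_k^\star$. Eq. (9) with $u=r$ therefore gives $|b_j-b_k|\le2\delta$ for all $j,k$.

Suppose that $b_j>3\delta$ for some $j$. Then every $b_k>\delta$, so $r$ strictly decreases whenever an element is added to $S$. Adding a uniform new element to a uniform $s$-subset produces a uniform $(s+1)$-subset. Hence $\mathbb E[r\mid |S|=s]$ is strictly decreasing in $s$. As $|S|$ is not constant, $\operatorname{Cov}(r,|S|)<0$, a contradiction. The same argument applied to $-r$ excludes $b_j<-3\delta$. ∎

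## E. Counterexamples and sharpness

Take $d=T=N^\varepsilon$ (up to rounding) and $\xi_t=t$. Use one head with $d_{\rm att}=1$, $q=W_\ell=1$, $W_k=(1,0)$, $W_v=(0,1)$ and $W_p=0$. A token embedded as $(\log g,v)^\top$ then has weight $g$ and value $v$.

The choice $W_p=0$ is not essential. Given any positional embedding, multiply the word embeddings and $h$ by $\lambda$, and divide $W_k$ and $W_v$ by $\lambda$. For fixed $N$, all quantities below are recovered as $\lambda\to\infty$. The orders of the errors thus persist when $\lambda=\lambda(N)$ is large enough.

**Example E.1 (Centering is needed).** Give every token, including `[UNK]`, the value $1$. Give word $1$ the weight $\gamma$, and all other tokens the weight $1$. Then $F\equiv1$, so $\beta_1^\infty=\beta_1^\star=0$, whereas

$$
L_1=\frac32\Big(\frac{\gamma}{N-1+\gamma}-\frac1N\Big).
$$

For $\gamma=2$, (H1) and (H2) hold and $L_1\sim3/(2N)$. For $\gamma=N$, the printed assumptions still hold, since $\min(g_t,g_{h,t})=1$, and $L_1\to3/4$. This proves Theorem 4.1(c).

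**Example E.2 (The factor $3/2$).** Give all tokens the weight $1$. Give word $1$ the value $1$, and all other tokens the value $0$. Then $F(S)=Z_1/N$, and Proposition B.2 with $\delta=0$ gives

$$
\beta_1^\star=\frac1N,\qquad\beta_1^\infty=\frac{d+1}{dN},\qquad\text{while}\qquad\phi_1=\frac1N,\qquad L_1=\frac3{2N}.
$$

If instead all $d$ words have value $1$ and `[UNK]` has value $0$, then $\beta_j^\star=\phi_j=1/N$ and $\beta_j^\infty=0$. So $\bar\phi$ cannot be dropped from Eq. (5).

**Example E.3 (The rate in Eq. (5)).** Give word $1$ the value $1$, and all other tokens the value $0$. Give words $2,\dots,d$ the weight $2$, and all other tokens the weight $1$. Then $F(S)=1/(N-1+d-|S|)$ if $1\notin S$, and $F(S)=0$ otherwise.

Given $1\notin S$ and $k\in S$, the law of $|S|$ is proportional to $s(d-s)$, and so has mean $d/2$. Eq. (10) and Jensen's inequality give

$$
\beta_1^\infty\ge\frac{d+1}d\cdot\frac1{N-1+d/2}.
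$$

On the other hand, $\tilde v=1/(N-1+d)$ and

$$
\frac{d+1}{d-1}(\phi_1-\bar\phi)=\frac{d+1}d(\phi_1-\phi_2)=\frac{d+1}d(\tilde v+\tilde v^2).
$$

The difference is at least $(d/2-1)\tilde v^2\ge(d-2)/(8N^2)$, which has order $N^{\varepsilon-2}$.

**Origin of the discrepancy.** Two steps in the proof of LPG account for the difference between $L_j$ and $\phi_j$.

First, their Appendix C treats $|S|$ as uniform on $\{0,\dots,d-1\}$ after conditioning on $j\notin S$. The conditional probability of $|S|=s$ is in fact $2(d-s)/(d(d-1))$ for $s\in[d]$. Their choice makes $\mathbb P(k\in S\mid j\notin S)$ equal to $1/2$ instead of $(d+1)/(3(d-1))$, which produces the factor $3/2$.

Second, their Appendix B bounds the error at each position, and keeps the same bound after summing over $N$ positions. Replacing a word can move every other attention weight by order $N^{-2}$. These changes add up to order $1/N$, and they form the $\tilde v$ terms of Eq. (4).
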